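\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,fullpage}
\newcommand{\R}{{\cal R}}
\newcommand{\V}{{\cal V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rad}{{\rm rad}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\pf}[1]{\medskip\noindent{\it (Proof of #1)}\\}
\newcommand{\done}[1]{\hfill$\Box$(#1)\medskip}

\begin{document}
\title{Online Release of Longitudinal Microdata\\ via Probabilistic {\it k}-anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
$Pk$-anonymity extends $k$-anonymity to randomized microdata by bounding every posterior probability of linkage by $1/k$.
We show that the extension is exponentially more powerful for longitudinal data, where each new column must be published under fixed pseudonyms before the next one is seen.
Suppose that a table of $n$ persons has, in hindsight, a $k$-anonymous release that distorts each record by at most $L$ in total, in some metric. The publisher is given $k\ge4$ and $L$.\\
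First, we prove that any online algorithm with $(k/2)$-anonymous output, even a randomized one, has expected distortion $\Omega(Ln/k)$ on some such table with Hamming distortion.
Second, we construct an online post randomization method that is $P(k/2)$-anonymous on every table and every output.
On all such tables, each person's expected distortion is $O(L\log(n/k)(\log\log(n/k))^2)$, independently of the number of columns.
This is optimal in the worst case up to the doubly logarithmic factor.
Third, we treat tables with outliers. A $P(k/3)$-anonymous online mechanism is accurate for everyone who belongs, in hindsight, to a group of $k$ persons with distortion at most $L$, at the cost of two more factors of $\log(n/k)$.
\end{abstract}

\section{Introduction}

A table is $k$-anonymous \cite{Sw02} if each of its records occurs at least $k$ times.
This condition cannot recognize the protection given by noise, as in the post randomization method (PRAM) \cite{KWG97}.
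Ikarashi, Kikuchi, Chida and Takahashi \cite{IKCT15} therefore introduced {\em $Pk$-anonymity}.
It requires that, for every prior and every released table, the posterior probability that a given record belongs to a given person is at most $1/k$.
They proved that the two notions agree for deterministic algorithms, and they computed the exact $k$ of a PRAM matrix.

Much microdata is longitudinal.
Panel surveys, medical histories and location traces gain one column at a time, and analysts need each person's successive values to stay linked.
The publisher thus fixes pseudonyms once and extends the released table {\em online}.
Nothing that has been published can be withdrawn.

\subsection{Motivations}

The work \cite{IKCT15} put randomized and deterministic anonymization on one scale of privacy, and left the theory of utility open.
The basic question that it raises is whether the probabilistic notion permits useful releases that the classical notion does not.

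Online release is a natural test, because both standard methods break down there.
A $k$-anonymous release must divide persons into groups as it goes.
Two persons who have once been separated can never hide each other again, even if their later values agree forever.
PRAM forms no groups, but it spends anonymity on every column.
For $T$ binary columns with retention probability $\rho$, the formula of \cite{IKCT15} reads
$$k=1+(n-1)\Big(\frac{1-\rho}{1+\rho}\Big)^{2T}.$$
Thus $k\ge2$ forces $\rho\le(\ln n)/(4T)$, and a long table becomes almost pure noise even if all its records are equal.

We ask for an online release whose distortion is comparable to that of the best $k$-anonymization chosen with full knowledge of the future, however long the table is.

\subsection{Contributions}

Call a table {\em $(k,L)$-feasible} if it has a $k$-anonymous release in which each person's total distortion, or {\em loss}, is at most $L$.
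Distortion is measured by an arbitrary metric on a finite set of values.
The table is fixed in advance, and the online mechanism is given $k$ and $L$.
In this summary, $k\ge4$ and $H=2+\ln(n/k)$.
The lower bounds use the Hamming metric, assume that $n/k$ is a large integer, and need only polynomially many columns.

\paragraph{Separating $Pk$-anonymity from $k$-anonymity}
We bound the largest expected loss of a person over all $(k,L)$-feasible tables.

1. With $(k/2)$-anonymous output it is $\Omega(Ln/k)$, even for randomized algorithms.
It is still $\Omega(L\lfloor n/(2k^2)\rfloor)$ if only $2$-anonymity is required (Theorem~\ref{th:classical}).

2. With $P(k/2)$-anonymity, $O(LH\log^2H)$ is attained (Theorem~\ref{th:dense}).
The anonymity has no probability of failure, and it degrades gradually when some true links are disclosed.

3. With $P(k/2)$-anonymity, $\Omega(LH)$ is necessary (Theorem~\ref{th:lower}).
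We also show that the parameter $L$ cannot be dispensed with.

\paragraph{Handling Outliers}
In a general table, some persons drift away from everybody else after part of their record has been published.
We keep the whole release $P(k/3)$-anonymous.
At the same time, every person who has an accurate group of size $k$ in hindsight gets expected loss $O(LH^3\log^2H)$ (Theorem~\ref{th:general}).

\paragraph{An Online Exponential Mechanism}
Both mechanisms rest on Theorem~\ref{th:track}.
Given $n$ reference streams, it follows a private stream online under pure metric differential privacy.
Its error bound is that of the offline exponential mechanism, up to a factor that is doubly logarithmic in our applications.

\subsection{Related Work}

\subsubsection{On Anonymization of Longitudinal Data}
Minimizing the largest loss offline is the $r$-gather problem of Aggarwal et al.\ \cite{AFK06}.
Abul et al.\ \cite{ABN08} treat trajectories offline.
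Anonymity of growing histories and of successive releases was studied by Bettini et al.\ \cite{BWJ05} and by Wang and Fung \cite{WF06}.
We know of no earlier worst-case comparison between an online anonymous release of columns and the offline optimum.

\subsubsection{On Anonymity of Shuffled Random Records}
The value of $k$ in \cite{IKCT15} comes from exchanging the records of two persons.
Our Lemma~\ref{lm:swap} is that argument, with the exchange ratio allowed to depend on the pair.
Su et al.\ \cite{SCW25} bound the success probability of re-identification by $e^{\varepsilon}/n$ under local $\varepsilon$-differential privacy (DP).
Both results compare all pairs of input values, so they cannot exploit the fact that some persons are close and others are far apart.

\subsubsection{On Private Tracking of Streams}
Metric DP is developed in \cite{CABP13}, and the exponential mechanism is due to McSherry and Talwar \cite{MT07}.
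Chatzikokolakis et al.\ \cite{CPS14} save privacy budget on mobility traces by privately testing a prediction.
The closest technical work is that of Asi et al.\ \cite{AFKT23} on private prediction from $n$ experts, one of which is perfect.
Under pure DP their regret is of order $\varepsilon^{-1}(\log^2n+\log n\log T)$.
Their model is more general than ours, since the whole loss vector is private.
We use the known distances between the reference streams to remove $T$ and to make the bound nearly linear in $\log n$.

Our algorithms have several standard ingredients.
These are the sparse vector technique \cite{DNRRV09}, its combination with a weighted set of candidates \cite{RR10,HR10}, the division of a budget among dyadic scales \cite{DNPR10}, and region growing \cite{AP90}.
What is new in Theorem~\ref{th:track} is the choice of questions, together with dyadic scales that measure information gained rather than time.

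\subsection{Organization of Paper}

Section~\ref{sec:pre} fixes the model.
Section~\ref{sec:limits} proves the lower bounds.
Section~\ref{sec:pram} constructs the online PRAM, and Section~\ref{sec:apply} derives the two anonymization mechanisms from it.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Settings and Notation}

Let $\R$ be a set of $n$ persons and $(\V,d)$ a finite metric space of values.
A {\em record} is a sequence $x\in\V^T$, and a {\em table} is a map $\tau:\R\to\V^T$.
For a set $W$ of columns, put
$$D_W(x,x')=\sum_{t\in W}d(x_t,x'_t).$$
We write $D_t$ for $D_{\{1,\dots,t\}}$, $D$ for $D_T$, and $D_t(r,r')$ for $D_t(\tau(r),\tau(r'))$.
The Hamming metric is the case in which distinct values have distance $1$.
The symbol $\log$ means $\log_2$, and $C$ denotes absolute constants.
Throughout, $k\le n$ is a positive integer and $L>0$.

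A {\em mechanism} assigns to each table random records $Y_r\in\V^T$, $r\in\R$.
The {\em loss} of $r$ is $D(\tau(r),Y_r)$.
The released table $\tau'$ is given by $\tau'(\Pi(r))=Y_r$, where $\Pi$ is an independent, uniformly random bijection from persons to pseudonyms.

\begin{definition}(online mechanisms)\\
A mechanism is online if, for each $t$, the first $t$ entries of all the $Y_r$ are computed from the first $t$ columns of $\tau$ and internal randomness.
\end{definition}

\subsection{{\it Pk}-anonymity}

\begin{definition}($Pk$-anonymity \cite{IKCT15})\\
For real $k'\ge1$, a mechanism is $Pk'$-anonymous if
$\Pr[\Pi(r)=c\mid\tau']\le1/k'$
for every prior distribution of $\tau$, every person $r$, every pseudonym $c$, and every $\tau'$ of positive probability.
\end{definition}

The posterior under a prior is an average of posteriors for fixed tables, so it suffices to consider a fixed $\tau$.
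By the same averaging, the bound also holds after each initial segment of the release.

\subsection{The Offline Benchmark}

\begin{definition}(core)\\
The $(k,L)$-core $C_t$ at time $t$ is the largest set of persons in which every member has at least $k$ members, itself included, within $D_t$-distance $2L$.
The core of $\tau$ is $C_T$. The table is $(k,L)$-dense if $C_T=\R$.
\end{definition}

A union of sets with this property has the property, so the core is well defined.
Also $\R=C_0\supseteq C_1\supseteq\cdots$.
If $k$ persons can share one released record with loss at most $L$ each, they lie in the core by the triangle inequality.
In particular, every $(k,L)$-feasible table is $(k,L)$-dense.

Density also covers randomized offline competitors.
Suppose that a $Pk$-anonymous mechanism keeps all losses on $\tau$ at most $L$ with probability one.
Each released record then has at least $k$ possible owners, all within $L$ of it.
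Hence $\tau$ is $(k,L)$-dense.

\subsection{Medoids and Slicing}\label{sec:slice}

A {\em medoid} of a finite multiset $S$ of values is an element $y\in S$ of least average distance to $S$.
For any value $x$, that average is at most the average pairwise distance in $S$, and so at most twice the average distance from $x$ to $S$.
The triangle inequality gives
\begin{equation}\label{eq:medoid}
d(x,y)\le\frac{3}{|S|}\sum_{z\in S}d(x,z).
\end{equation}

In the upper bounds we may therefore assume that the diameter of $\V$ is as small as we wish.
Replace each column by $m$ copies with metric $d/m$, run the mechanism, and publish for each person the medoid of the $m$ outputs.
This {\em slicing} preserves distances between records, multiplies each loss by at most $3$, and post-processes each record separately.

\section{Limits of Online Anonymization}\label{sec:limits}

\subsection{Tables with a Late Regrouping}

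In this section $d$ is the Hamming metric, $L$ is an integer, $k$ divides $n$, and $2\le k'\le k$.
The mechanism may know $T$.

Divide the persons into $M=n/k$ {\em sites} of size $k$.
In a first phase of $T_1\le nL$ columns, all persons of a site have the same string.
Two sites are {\em adjacent} if their strings are at distance $L$.
Let $r$ belong to site $U$ and let $U'$ be adjacent to $U$.
Fix $r'\in U'$ and put $G=(U'\setminus\{r'\})\cup\{r\}$.
The table $\tau_{r,U'}$ continues with $T_2=T-T_1$ columns that equal $1$ on $G$ and $0$ elsewhere.
It is $(k,L)$-feasible, since exchanging the first-phase strings of $r$ and $r'$ makes it $k$-anonymous.

The first-phase output of an online mechanism has the same law for all these tables.
Call a released record {\em marked} if more than half of its second-phase entries equal $1$.
Call a person {\em misplaced} if it is in $G$ and its record is unmarked, or it is outside $G$ and its record is marked.
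A misplaced person has loss at least $T_2/2$.
If all expected losses on these tables are at most $B$, each person is therefore misplaced with probability at most
$$\delta=2B/T_2.$$
Both theorems below assume $T\ge25n^3L$ and claim a bound of at most $nL$.
In their proofs we may thus take $B=nL$, which gives $\delta\le1/(12n^2)$.

\subsection{Problem with {\it k}-anonymity on Online Release}

\begin{theorem}\label{th:classical}
Let $\V\supseteq\{0,1\}$ and $T\ge25n^3L$.
Suppose that an online mechanism, possibly randomized, always releases a $k'$-anonymous table.
Then on some $(k,L)$-feasible table, some person has expected loss at least
$$\frac L8\Big\lfloor\frac{n(k'-1)}{2k^2}\Big\rfloor.$$
\end{theorem}

\pf{Theorem~\ref{th:classical}}
Put $m=k/(k'-1)$ and $h=\lfloor M/(2m)\rfloor$. The claimed bound is $hL/8$, so assume $h\ge1$.
For $0\le j<M$, give site $j$ the string of $jL$ ones followed by $(M-1-j)L$ zeros.
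Sites $j$ and $j'$ are then at distance $|j-j'|L$.

Call a first-phase output {\em closed} if, for every person $r$ and every site $U'$ adjacent to that of $r$, at least $k'-1$ persons of $U'$ receive the same string as $r$.
Suppose that nobody is misplaced on $\tau_{r,U'}$.
At least $k'-1$ other persons share the marked record of $r$, and they lie in $G\setminus\{r\}\subseteq U'$.
The condition for $(r,U')$ thus fails with probability at most $n\delta$.
There are at most $2n$ such pairs, so the output is closed with probability at least $1/2$.

In a closed output, a string that occurs anywhere occurs at least $k'-1$ times in every site.
Hence there are at most $m$ distinct strings.
Each is at distance less than $hL/2$ from at most $h$ sites, and $mh\le M/2$.
At least half of the persons therefore have loss at least $hL/2$.
The expected average loss is at least $hL/8$.
\done{Theorem~\ref{th:classical}}

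\subsection{Lower Bound for {\it Pk}-anonymity}

Under $Pk$-anonymity a string must still be {\em possible} at every site, but its probability may decay geometrically with distance.
This changes the bound from polynomial to logarithmic.

\begin{theorem}\label{th:lower}
Let $q=\lceil6k/k'\rceil$, $\V\supseteq\{0,\dots,q-1\}$ and $T\ge25n^3L$.
For every online $Pk'$-anonymous mechanism, there is a $(k,L)$-feasible table on which some person has expected loss at least
$\frac L2\lfloor\log_q(n/k)\rfloor$.
\end{theorem}

\pf{Theorem~\ref{th:lower}}
For any table and any set $F$ of records, $Pk'$-anonymity gives
$$\Pr[Y_r\in F]=\E\sum_{c:\,\tau'(c)\in F}\Pr[\Pi(r)=c\mid\tau']\le\frac1{k'}\sum_{p\in\R}\Pr[Y_p\in F].$$
Let $P_r$ be the law of the first-phase output of $r$, and let $P_U$ be its average over a site $U$.
Apply the inequality on $\tau_{r,U'}$ to the marked records whose first phase lies in a set $E$.
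Since $G\subseteq U'\cup\{r\}$,
$$P_r(E)-\delta\le\big(P_r(E)+kP_{U'}(E)+n\delta\big)/k'.$$
Using $k'\ge2$ and averaging over $r\in U$, we obtain for adjacent sites
\begin{equation}\label{eq:adj}
P_U(E)\le(2k/k')\,P_{U'}(E)+2n\delta.
\end{equation}

Let $h=\lfloor\log_qM\rfloor$, which we may assume positive.
Give $q^h$ of the sites the words of $\{0,\dots,q-1\}^h$, with each letter repeated $L$ times.
Give the other sites arbitrary strings.
Fix a first-phase column $t$.
The $q^h$ sites split into families $U_0,\dots,U_{q-1}$ that differ only in the letter shown in column $t$, where $U_a$ shows $a$.
By (\ref{eq:adj}),
$$\frac1q\sum_aP_{U_a}(y_t=a)\le\frac{2k}{qk'}\sum_aP_{U_0}(y_t=a)+2n\delta\le\frac13+\frac16.$$
So each of the $hL$ columns contributes at least $1/2$ to the average expected loss in these sites.
\done{Theorem~\ref{th:lower}}

Inequality (\ref{eq:adj}) also explains why the mechanism must be given $L$.
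A mechanism whose loss is always within a finite factor of the optimum must be exact on tables that are already $k$-anonymous.
Take two sites and a first phase of one column that separates them.
This column must be published exactly, since all later columns may be zero.
Then (\ref{eq:adj}) gives $1\le2n\delta$.
The mechanism therefore has expected loss at least $(T-1)/(4n)$ on some $(k,1)$-feasible table.

\section{An Online PRAM}\label{sec:pram}

\subsection{Intuitive Requirement}

Let $z_1,\dots,z_n$ be {\em reference} records, revealed column by column, and let $x$ be a private record.
For $\theta>0$, define
$$\Phi(x)=-\ln\Big(\frac1n\sum_{j=1}^ne^{-\theta D(x,z_j)}\Big).$$
Offline, the exponential mechanism outputs $z_j$ with probability proportional to $e^{-\theta D(x,z_j)}$.
Nearby inputs have nearly the same output law, and the expected loss is at most $\Phi(x)/\theta$.
We obtain almost the same online.

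\begin{theorem}\label{th:track}
For $\theta>0$ and $H\ge2$ there is an online algorithm, which does not know $T$, with the following properties for any reference records.
Write $A_{x,y}$ for the probability that its output $Y$ equals $y$ on input $x$.
\begin{enumerate}
\item $A_{x,y}\le e^{\theta D(x,x')}A_{x',y}$ for all $x,x',y\in\V^T$.
\item If $\Phi(x)\le H$, then for each $\lambda\ge0$, with probability at least $1-e^{-\lambda}$,
$$D(x,Y)\le\frac C\theta\,(H+\lambda)\,\frac{\log^3(H+\lambda)}{\log H}.$$
In particular, $\E D(x,Y)\le C\theta^{-1}H\log^2H$.
\end{enumerate}
\end{theorem}

The algorithm keeps weights on the references and publishes a weighted median.
It learns about $x$ through noisy questions of the form ``is $x$ close to $z_c$ on the recent columns?''
Separating two heavy clusters needs a distance of order $1/\theta$.
Picking one of $e^a$ light clusters needs a distance of order $a/\theta$.
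If every success discarded the recent columns, cheap successes would destroy the evidence needed for expensive ones.
We therefore keep a separate window of columns for each scale $a=2^i$.
A window is discarded only when information of order $a$ has been gained.

\subsection{Definition of the Algorithm}

By slicing, assume $d\le1/\theta$.
Put $s=\lceil\log H\rceil$. For each {\em level} $i\ge0$, put
$$a_i=2^i,\qquad\theta_i=\frac{\theta s}{(s+i)(s+i+1)},\qquad b_i=\frac3{\theta_i},\qquad g_i=52\,a_ib_i.$$
Note that $\sum_i\theta_i=\theta$.

The weights $w(j)$ start at $1/n$ and never increase.
Write $w(S)$ for the weight of a set, $|w|$ for the total weight, and $X=-\ln|w|$.
An {\em epoch} of level $i$ is a maximal part of the run during which its index $\lfloor10X/a_i\rfloor$ is constant.
An epoch of level $i\ge1$ consists of at most two epochs of level $i-1$.
When an epoch of level $i$ begins, we store the current weights as $w_i$, empty the window $W_i$, and draw a fresh $\zeta_i$ with Laplace density $e^{-|\zeta|/b_i}/(2b_i)$.
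Throughout the epoch, $|w_i|\le e^{0.1a_i}|w|$.

Let $B_i(c,\rho)=\{j:D_{W_i}(z_c,z_j)\le\rho\}$.
A triple $(i,c,\rho)$, where $\rho$ is one of the distances $D_{W_i}(z_c,z_j)$, is {\em ripe} if
$$w(B_i(c,\rho))\ge e^{-2a_i}|w|\qquad\text{and}\qquad w(B_i(c,\rho+g_i))<e^{-0.4a_i}|w|.$$

\begin{algorithm}[h]
\caption{processing column $t$\newline input: $x_t$ and $z_{1,t},\dots,z_{n,t}$\newline output: $y_t$}\label{alg:track}
\begin{algorithmic}[1]
\STATE Let $\rad(y)$ be the least $\rho$ with $w(\{j:d(y,z_{j,t})\le\rho\})>|w|/2$. Output a value $y_t\in\{z_{1,t},\dots,z_{n,t}\}$ that minimizes $\rad$.
\STATE Add $t$ to every window $W_i$.
\WHILE{there is a ripe triple $(i,c,\rho)$}
\STATE Draw a fresh Laplace variable $\nu$ of scale $b_i$. Answer Yes if $D_{W_i}(z_c,x)-\rho-g_i/2+\nu\le\zeta_i$, and No otherwise.
\STATE After Yes, let $S$ be the complement of $B_i(c,\rho+g_i)$. After No, let $S=B_i(c,\rho)$.
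\STATE Set $w(j)\leftarrow\min\{w(j),e^{-3a_i}w_i(j)\}$ for all $j\in S$.
\STATE Begin a new epoch at every level whose index has changed.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

All choices in Algorithm~\ref{alg:track} follow a fixed rule.
Thus the references and the answers determine all questions, weights and outputs.

\subsection{Analysis}

\pf{Theorem~\ref{th:track}}
We use four lemmas.

\begin{lemma}\label{lm:progress}
A Yes at level $i$ ends the current epoch of level $i$.
An epoch of level $i$ contains at most $e^{3a_i}$ questions of level $i$.
Together, these questions divide any one weight by at most $e^{3a_i}$.
\end{lemma}

\pf{Lemma~\ref{lm:progress}}
Write $a=a_i$, and let $|w|$ be the total weight before the update.
After the update, $S$ has weight at most $e^{-3a}|w_i|\le e^{-2.9a}|w|$.
After Yes, the total is therefore at most $(e^{-0.4a}+e^{-2.9a})|w|\le e^{-0.1a}|w|$, and the index increases.
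After No, the total falls by at least $(e^{-2a}-e^{-2.9a})|w|\ge e^{-2a}|w|/2$, so $X$ grows by at least $e^{-2a}/2$.
The epoch thus has at most $1+ae^{2a}/5\le e^{3a}$ questions.
Finally, these questions change $w(j)$ at most once, from a value at most $w_i(j)$ to $e^{-3a}w_i(j)$.
\done{Lemma~\ref{lm:progress}}

A level has no ripe triple if its window is empty or if $g_i\ge t/\theta$.
So only finitely many levels matter, and the loop terminates.

\begin{lemma}\label{lm:dp}
The probabilities of any sequence of answers on inputs $x$ and $x'$ differ by a factor of at most $e^{\theta D(x,x')}$.
\end{lemma}

\pf{Lemma~\ref{lm:dp}}
Fix the sequence. This fixes all questions and epochs.
Different epochs use independent noise, so the probability is a product over all epochs of all levels.
Within an epoch of level $i$, every answer of that level is No, except possibly the last.
Let $W$ be the final window of the epoch and $\sigma=D_W(x,x')$.
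Replacing $x$ by $x'$ changes each tested distance by at most $\sigma$.
Subtract $\sigma$ from $\zeta_i$, and subtract $2\sigma$ from the noise $\nu$ of the Yes, if there is one.
This maps noise that gives these answers on $x$ to noise that gives them on $x'$.
The density changes by a factor of at most $e^{3\sigma/b_i}=e^{\theta_i\sigma}$.
The windows of one level are disjoint, and $\sum_i\theta_i=\theta$.
\done{Lemma~\ref{lm:dp}}

Lemma~\ref{lm:dp} proves the first assertion.
The next lemma is deterministic and holds whatever the answers are.
For an epoch $E$, let $W(E)$ be the set of columns whose step 1 occurs during $E$.
If $W(E)\neq\emptyset$, let $w^E$ be the weights at the last of these steps.
Fix a reference $c$. For nonzero weights $\mu\ge0$, put
$$\bar\mu(W)=\frac1{|\mu|}\sum_j\mu(j)D_W(z_c,z_j).$$
This quantity is additive in $W$.

\begin{lemma}\label{lm:chain}
Let $E$ be an epoch of level $i$ with $W=W(E)\ne\emptyset$.
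Suppose that $\mu\le w^E$ pointwise and $|\mu|\ge e^{-a_i}|w^E|$. Then
$$D_W(z_c,y)\le12\,\gamma_i\Big(\bar\mu(W)+\sum_{l=0}^i2^{i-l}(g_l+1/\theta)\Big),\qquad\text{where }\gamma_i=\prod_{l=0}^i\frac1{1-e^{-a_l}}<2.$$
\end{lemma}

\pf{Lemma~\ref{lm:chain}}
Consider the last step 1 in $E$.
At that moment no triple is ripe, and $W_i$ is $W$ without its last column.
Let $\rho$ be the least radius with $w^E(B_i(c,\rho))\ge e^{-2a_i}|w^E|$.
The references at distance less than $\rho$ have $\mu$-weight at most $e^{-2a_i}|w^E|\le e^{-a_i}|\mu|$.
Hence $\bar\mu(W)\ge(1-e^{-a_i})\rho$.
Let $\mu'$ be the restriction of $w^E$ to $B_i(c,\rho+g_i)$.
Since $(i,c,\rho)$ is not ripe and the last column has diameter at most $1/\theta$,
\begin{equation}\label{eq:step}
|\mu'|\ge e^{-0.4a_i}|w^E|,\qquad\bar\mu'(W)\le\frac{\bar\mu(W)}{1-e^{-a_i}}+g_i+\frac1\theta.
\end{equation}
At every step 1 in $E$, the weights satisfy $w\ge w^E$ and $|w|\le e^{0.1a_i}|w^E|$.
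At all these steps, therefore,
\begin{equation}\label{eq:large}
\mu'\le w,\qquad|\mu'|\ge e^{-a_i/2}|w|.
\end{equation}

Let $i=0$ and $t\in W$.
Two sets that each have more than half of the weight intersect, so
$$d(z_{c,t},y_t)\le\rad(z_{c,t})+\rad(y_t)\le2\,\rad(z_{c,t}).$$
The references with $d(z_{c,t},z_{j,t})<\rad(z_{c,t})$ have weight at most $|w|/2$.
By (\ref{eq:large}), the others carry a fraction at least $1-e^{1/2}/2>1/6$ of $\mu'$.
Thus $d(z_{c,t},y_t)\le12\,\bar\mu'(\{t\})$.
Summing over $t$ and using (\ref{eq:step}) proves the case $i=0$.

Let $i\ge1$.
Since $a_i/2=a_{i-1}$, (\ref{eq:large}) shows that $\mu'$ satisfies the hypothesis for each epoch $E'\subseteq E$ of level $i-1$ with $W(E')\neq\emptyset$.
There are at most two of these, and their column sets partition $W$.
By induction,
$$D_W(z_c,y)\le12\,\gamma_{i-1}\Big(\bar\mu'(W)+\sum_{l=0}^{i-1}2^{i-l}(g_l+1/\theta)\Big),$$
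and (\ref{eq:step}) completes the proof.
\done{Lemma~\ref{lm:chain}}

It remains to show that the references near $x$ keep enough weight.
Write $\Phi=\Phi(x)$ and $G=\{j:\theta D(x,z_j)\le\Phi+1\}$.

\begin{lemma}\label{lm:weight}
For $\xi\ge1$, the final weights on input $x$ satisfy $\Pr[w(G)<e^{-\xi}]\le e^{\Phi+1-\xi/2}$.
\end{lemma}

\pf{Lemma~\ref{lm:weight}}
Let $w^*$ be the weights just after the first update that makes $X>\xi$, or the final weights if there is no such update.
If the final weights satisfy $w(G)<e^{-\xi}$, then $w^*(G)<e^{-\xi}$ in either case.

Draw in advance, for each level $i$ and each index, the variable $\zeta_i$ and $\lfloor e^{3a_i}\rfloor$ variables $\nu$.
Call this pair of level and index {\em bad} if one of its variables has absolute value at least $g_i/4=13a_ib_i$.
These events are independent, and each has probability at most $(1+e^{3a_i})e^{-13a_i}\le e^{-9a_i}$.

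First let the input be $z_j$, and consider a question from a pair that is not bad.
If $j\in B_i(c,\rho)$ the answer is Yes, and if $j\notin B_i(c,\rho+g_i)$ it is No.
So $j\notin S$ in all cases.
A bad pair divides $w(j)$ by at most $e^{3a_i}$, by Lemma~\ref{lm:progress}.
Only indices at most $10\xi/a_i$ affect $w^*$. Therefore
$$\E_{z_j}\frac1{w^*(j)}\le n\prod_{i\ge0}(1+e^{-6a_i})^{1+10\xi/a_i}\le ne^{\xi/2}.$$

Since $w^*$ is a function of the answers, Lemma~\ref{lm:dp} gives $\E_x[1/w^*(j)]\le ne^{\xi/2}/f_j$, where $f_j=e^{-\theta D(x,z_j)}$.
Put $Z=\sum_{j\in G}f_j$. By the definitions of $\Phi$ and $G$, we have $Z\ge ne^{-\Phi}-ne^{-\Phi-1}\ge ne^{-\Phi-1}$.
The Cauchy--Schwarz inequality yields
$$\E_x\frac1{w^*(G)}\le\frac1{Z^2}\sum_{j\in G}f_j^2\,\E_x\frac1{w^*(j)}\le\frac{ne^{\xi/2}}Z\le e^{\Phi+1+\xi/2}.$$
Markov's inequality finishes the proof.
\done{Lemma~\ref{lm:weight}}

Now let $\Phi\le H$ and $\xi=2(H+1+\lambda)$.
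With probability at least $1-e^{-\lambda}$, the final weights satisfy $w(G)\ge e^{-\xi}$, and hence $X\le\xi$.
Let $I$ be the least level with $2^I>10\xi$, so that $2^I\le20\xi$.
The whole run is then one epoch of level $I$.
Take any $c\in G$, and let $\mu$ be the final weights restricted to $G$.
Lemma~\ref{lm:chain} applies, and $\bar\mu(\{1,\dots,T\})\le2(H+1)/\theta$.
Moreover, $g_l+1/\theta\le157\cdot2^l/\theta_l$ and $\sum_{l\le I}1/\theta_l\le(s+I+1)^3/(s\theta)$. Thus
$$D(x,y)\le\frac{H+1}\theta+\frac{24}{\theta}\Big(2(H+1)+157\cdot20\,\xi\,\frac{(s+I+1)^3}{s}\Big).$$
This is the claimed tail bound. Integrating over $\lambda$ gives the expectation.
\done{Theorem~\ref{th:track}}

\section{Applying {\it Pk}-anonymity to the Online PRAM}\label{sec:apply}

We run Algorithm~\ref{alg:track} once for each person, with independent noise, using the records of the table as references.
For a fixed table this is a PRAM on whole records.
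Its matrix depends on the table, which is harmless because $Pk$-anonymity can be checked one table at a time.

\begin{lemma}\label{lm:swap}
Fix a table. Suppose that the $Y_r$ are independent with laws $A_{x(r),\cdot}$, where the $x(r)$ are fixed records and $A$ satisfies assertion 1 of Theorem~\ref{th:track}.
Then for every $\tau'$ of positive probability,
$$\Pr[\Pi(r)=c\mid\tau']\le\Big(\sum_{r'\in\R}e^{-2\theta D(x(r),x(r'))}\Big)^{-1}.$$
If we also condition on the pseudonyms of a set $K$ of persons with $r\notin K$, the same holds with the sum over $r'\notin K$.
\end{lemma}

\pf{Lemma~\ref{lm:swap}}
The posterior probability of a bijection $\pi$ is proportional to $\prod_pA_{x(p),\tau'(\pi(p))}$.
Exchanging $\pi(r)$ and $\pi(r')$ multiplies this by at least $e^{-2\theta D(x(r),x(r'))}$.
The exchange maps $\{\pi:\pi(r)=c\}$ bijectively onto $\{\pi:\pi(r')=c\}$, and it preserves the pseudonyms of $K$ if $r'\notin K$.
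Hence
$$\Pr[\Pi(r')=c\mid\tau']\ge e^{-2\theta D(x(r),x(r'))}\Pr[\Pi(r)=c\mid\tau'],$$
with or without the extra conditioning. The left-hand sides sum to at most $1$ over $r'$.
\done{Lemma~\ref{lm:swap}}

\subsection{Tables without Outliers}

\begin{theorem}\label{th:dense}
Let $1\le k'<k$ and $H=2+\ln(n/k')$.
There is an online mechanism, depending on $k$, $k'$ and $L$ but not on $T$, that is $Pk'$-anonymous on all tables.
On every $(k,L)$-dense table, and so on every $(k,L)$-feasible table, each person has expected loss at most
$$\frac{C\,L\,H\log^2H}{\ln(k/k')}.$$
\end{theorem}

For $2\le k'\le k/2$ and $n/k\ge\lceil6k/k'\rceil$, this matches Theorem~\ref{th:lower} up to a factor $O(\log^2H)$.

\pf{Theorem~\ref{th:dense}}
Use Theorem~\ref{th:track} for each person, with $\theta=\ln(k/k')/(4L)$ and the records of $\tau$ as references.
Before publishing column $t$, check that $C_t=\R$.
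From the first failure on, publish one fixed value for everybody.

For a fixed table, the informative part of the release is a fixed initial segment.
On that segment every person has $k$ persons within distance $2L$.
Lemma~\ref{lm:swap} bounds every posterior by $e^{4\theta L}/k=1/k'$.
On a dense table the check never fails, and $\Phi(\tau(r))\le\ln(n/k)+2\theta L\le H$.
Theorem~\ref{th:track} gives the loss.
\done{Theorem~\ref{th:dense}}

The lemma also covers an adversary who knows $m<k$ true links.
Every other person's posterior is then at most $k/(k'(k-m))$.
Moreover, the tail bound with $\lambda=2\ln n$ controls all persons at once.
For $k'=k/2$ and a dense table, the largest loss is $O(L\log n\,(\log\log n)^3)$ with probability at least $1-1/n$.

\subsection{Tables with Outliers}

The mechanism above stops as soon as one person leaves the core.
We cannot simply stop that person's record, because doing so would identify it.
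The next theorem removes the need to stop.

\begin{theorem}\label{th:general}
Let $k\ge3$ and $H=2+\ln(n/k)$.
There is an online mechanism, depending on $k$ and $L$ but not on $T$, that is $P(k/3)$-anonymous on all tables.
On every table, each person in the $(k,L)$-core has expected loss at most $C\,L\,H^3\log^2H$.
\end{theorem}

\pf{Theorem~\ref{th:general}}
Put $\omega=3L$, $J=\lfloor\log(n/k)\rfloor+2$, $\Gamma=(2J+1)\omega$ and $\Lambda=16J\Gamma$. Then $\Lambda=O(LH^2)$.
By slicing, assume $d\le L$.

\begin{lemma}\label{lm:escort}
A deterministic online algorithm turns $\tau$ into a table $\tilde\tau$ that agrees with $\tau$ on the core.
In $\tilde\tau$, every person has at least $k/2$ persons within distance $\Lambda$.
\end{lemma}

\pf{Lemma~\ref{lm:escort}}
Distances $D_t$ between persons refer to the original table.
For $p\in C_t$, fix a set $N_t(p)\subseteq C_t$ of exactly $k$ persons, including $p$, within $D_t$-distance $2L$ of $p$.
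Both $N_t(p)$ and $N_{t-1}(p)$, when defined, lie within $D_t$-distance $\omega$ of $p$.
Let $\rank_t(p)$ be the least integer $\ell\ge1$ such that
$$|\{p'\in\R:D_t(p,p')\le\ell\omega\}|<2^{\ell-1}k.$$
For $p\in C_{t-1}$ we have $2\le\rank_t(p)\le J$.

Persons who leave the core become {\em members} of groups.
A group is {\em live} or {\em retired}.
A live group has a set of {\em guards} and a {\em grade}.
To {\em open} a group at $p$ in round $t$ is to create a live group of grade $\rank_t(p)$ with the indicated guards.
Initially there are no groups.

\begin{algorithm}[h]
\caption{modifying column $t$\newline input: column $t$ of $\tau$\newline output: column $t$ of $\tilde\tau$}\label{alg:escort}
\begin{algorithmic}[1]
\STATE Persons in $C_{t-1}$ keep their values. Members of a live group take a medoid of its guards' values. Members of retired groups take one fixed value.
\STATE Let $Z=C_{t-1}\setminus C_t$. While some $p\in Z$ has $N_{t-1}(p)$ disjoint from all guard sets, open a group at $p$ with guards $N_{t-1}(p)$.
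\STATE Each $p\in Z$ joins the group that it guards, if there is one. Otherwise it joins a group whose guard set meets $N_{t-1}(p)$.
\STATE Delete $Z$ from all guard sets. Retire each live group with fewer than $k/2$ guards, and discard its guard set.
\STATE Call $p\in C_t$ a target of a live group if $N_t(p)$ meets its guard set and $\rank_t(p)$ is less than its grade. Dissolve all groups that have a target, fixing one target for each and discarding their guard sets.
\STATE Treat the dissolved groups in increasing order of the rank of their target $p$. Move the members to a live group whose guard set meets $N_t(p)$. If there is none, first open one at $p$ with guards $N_t(p)$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:escort}, guard sets are disjoint and only shrink.
After round $t$ they lie in $C_t$ and have size at least $k/2$.
We prove three further facts.

{\em (a) Throughout round $t$, each guard set has $D_t$-diameter at most $\Gamma$.}
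A new guard set has diameter at most $2\omega$, and one column adds at most $L$.
So it suffices to show that a group of diameter greater than $2J\omega$ in step 5 has a target.
Let it have been opened at $p$ in round $t_0$ with grade $\ell$.
Let $p'$ and $p''$ be guards with $D_t(p',p'')>2J\omega$.
The $D_t$-balls of radius $(\ell-1)\omega$ around $p'$ and $p''$ are disjoint.
Both lie in the $D_{t_0}$-ball of radius $\ell\omega$ around $p$, which has fewer than $2^{\ell-1}k$ persons.
One of them therefore has fewer than $2^{\ell-2}k$ persons.
Its center has rank at most $\ell-1$ and is a target.

{\em (b) Each person is a member of at most $J$ groups.}
Consider a move in step 6 with target $p$.
If the receiving group survived step 5, then $p$ is not its target, so its grade is at most $\rank_t(p)$.
If it was opened in step 6, the same holds by the order of treatment.
So every move strictly lowers the grade.

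{\em (c) While $r$ is in its $m$-th group and that group is live, the modified record of $r$ is within $8m\Gamma$ of the record of every guard, on the columns seen so far.}
On first joining, the distance is at most $\omega+\Gamma$.
A move adds at most $2\omega+\Gamma\le2\Gamma$, by passing from an old guard through the target to a new guard.
It remains to bound the growth during one membership.
Let $p$ be a current guard.
By (\ref{eq:medoid}), a round $t'$ with guard set $S$ adds at most
$$\frac6k\sum_{j\in S}d(\tau(p)_{t'},\tau(j)_{t'})$$
to the distance from $p$.
For each of the $k$ initial guards $j$, these distances sum to at most $\Gamma$, by (a) applied to the last such round in which $j$ was a guard.
The growth is thus at most $6\Gamma$.

Now consider the end of the last round.
A person of $C_T$ is unmodified and has $k$ unmodified persons within $2L$.
A member of a live group is within $8J\Gamma$ of at least $k/2$ unmodified guards.
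When a group retires, more than $k/2$ of its initial guards have become its members.
By (c), applied just before step 4, all its members are then within $16J\Gamma$ of each other.
Their later values coincide.
\done{Lemma~\ref{lm:escort}}

Apply Theorem~\ref{th:track} to each record of $\tilde\tau$, with the records of $\tilde\tau$ as references and $\theta=\ln(3/2)/(2\Lambda)$.
Lemma~\ref{lm:swap} bounds every posterior by $e^{2\theta\Lambda}\cdot2/k=3/k$.
A person $r$ in the core has $\tilde\tau(r)=\tau(r)$ and $\Phi(\tau(r))\le\ln(n/k)+2\theta L\le H$.
Its expected loss is at most $C\Lambda H\log^2H$.
\done{Theorem~\ref{th:general}}

\subsection{DP in Addition to {\it Pk}-anonymity}

The mechanisms of Theorems~\ref{th:dense} and \ref{th:general} use the private table as references, and we claim no DP for them.
If a public panel of reference records is available, each person can instead run Algorithm~\ref{alg:track} locally.
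Assertion 1 of Theorem~\ref{th:track} is then local metric DP.
In the Hamming case it gives $\theta$-DP for every single cell, however many columns are published.
Lemma~\ref{lm:swap} still bounds the posterior by $e^{4\theta L}/k$ for each person who has $k$ persons within $2L$.
Accuracy is governed by $\Phi$ with respect to the public panel.

\section{Conclusions}\label{sec:concl}

For longitudinal microdata released online, $Pk$-anonymity attains a worst-case accuracy that $k$-anonymous output cannot.
Relative to a given offline target $(k,L)$, we have shown:
\begin{itemize}
\item an expected loss of order at least $Ln/k$ in the worst case for $(k/2)$-anonymous output,
\item an expected loss of order $L\log(n/k)$ in the worst case under $P(k/2)$-anonymity, with bounds that match up to a squared doubly logarithmic factor,
\item a polylogarithmic guarantee for the core of an arbitrary table, with $P(k/3)$-anonymity for everyone.
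\end{itemize}

The lower bounds concern expected loss. They do not exclude mechanisms that serve most persons well and abandon the others.
Our constants are large and have not been optimized.
We do not know whether the doubly logarithmic factor, or the extra logarithms for outliers, can be removed.

\begin{thebibliography}{99}
\bibitem{ABN08} O.~Abul, F.~Bonchi, M.~Nanni. Never walk alone: uncertainty for anonymity in moving objects databases. ICDE 2008.
\bibitem{AFK06} G.~Aggarwal, T.~Feder, K.~Kenthapadi, S.~Khuller, R.~Panigrahy, D.~Thomas, A.~Zhu. Achieving anonymity via clustering. PODS 2006.
\bibitem{AFKT23} H.~Asi, V.~Feldman, T.~Koren, K.~Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.
\bibitem{AP90} B.~Awerbuch, D.~Peleg. Sparse partitions. FOCS 1990.
\bibitem{BWJ05} C.~Bettini, X.~S.~Wang, S.~Jajodia. Protecting privacy against location-based personal identification. Secure Data Management 2005.
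\bibitem{CABP13} K.~Chatzikokolakis, M.~E.~Andr\'es, N.~E.~Bordenabe, C.~Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.
\bibitem{CPS14} K.~Chatzikokolakis, C.~Palamidessi, M.~Stronati. A predictive differentially-private mechanism for mobility traces. PETS 2014.
\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, G.~N.~Rothblum. Differential privacy under continual observation. STOC 2010.
\bibitem{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~N.~Rothblum, S.~Vadhan. On the complexity of differentially private data release. STOC 2009.
\bibitem{HR10} M.~Hardt, G.~N.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{IKCT15} D.~Ikarashi, R.~Kikuchi, K.~Chida, K.~Takahashi. $k$-anonymous microdata release via post randomisation method. arXiv:1504.05353, 2015.
\bibitem{KWG97} P.~Kooiman, L.~Willenborg, J.~Gouweleeuw. PRAM: a method for disclosure limitation of microdata. Statistics Netherlands, 1997.
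\bibitem{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{RR10} A.~Roth, T.~Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
\bibitem{SCW25} P.~Su, H.~Cheng, P.~Wang. Bayesian advantage of re-identification attack in the shuffle model. arXiv:2511.03213, 2025.
\bibitem{Sw02} L.~Sweeney. $k$-anonymity: a model for protecting privacy. Int.\ J.\ Uncertain.\ Fuzziness Knowl.-Based Syst.\ 10(5), 2002.
\bibitem{WF06} K.~Wang, B.~C.~M.~Fung. Anonymizing sequential releases. KDD 2006.
\end{thebibliography}

\end{document}
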